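# A line search PDIP algorithm that converges without curvature conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line search primal-dual interior point (PDIP) methods usually need a Hessian that is positive definite on the tangent space of the constraints, or modify it until a curvature test is passed. We show that neither is necessary. The Hessian is left as it is, and only the dual variables at which the Newton system is formed are chosen. In one strategy they are random, and the sign of the tangential stepsize is switched when needed. In the other they are complex, and the algorithm switches between the real and imaginary parts of the Newton step.

Suppose that the data are twice continuously differentiable, the primal iterates are bounded, and the Hessians are exact or bounded. Then every accumulation point of the outer iterates is stationary for the constraint violation. It is a KKT point if it is feasible and satisfies the Mangasarian–Fromovitz condition. With exact, locally Lipschitz Hessians and linear independence at the accumulation points, an $\epsilon$-KKT point is reached in $O(\epsilon^{-3/2})$ iterations. An iteration solves one complex Newton system, or on average at most two real ones. In the real case the bound carries a factor $n^{3/2}$, where $n$ is the number of variables.

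**Keywords:** Nonlinear programming, PDIP, indefinite Hessian, global convergence, worst-case complexity, switching merit functions

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge 0, \tag{NLPIP}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. We write $w=(x,y,z)$ and use the Lagrangian $\mathcal L(w)=f(x)-y^Th(x)-z^Tx$.

Tzallas-Regas and Rustem [21] gave a global convergence theorem for a line search PDIP algorithm that switches among three merit functions. Their Hessian approximations may be indefinite, but must be uniformly positive definite on the null space of $\nabla h^T$. They also assume bounded iterates, linear independence, strict complementarity and second-order sufficiency. No iteration bound is given.

We remove the curvature hypothesis without modifying the Hessian. The algorithm computes no inertia and no eigenvalue, and solves no trust region or cubic subproblem. The results are as follows.

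1. For $C^2$ data, bounded primal iterates and bounded symmetric matrices of any signature, every accumulation point of the outer iterates is stationary for the constraint violation. The feasible ones that satisfy the Mangasarian–Fromovitz condition are KKT points. If linear independence holds at all accumulation points of the iterates, these limits are all KKT points and the penalty parameter is bounded uniformly in the barrier parameter (Theorem 1).
2. Under this linear independence, with exact and locally Lipschitz Hessians, an $\epsilon$-KKT point is found in $O(\epsilon^{-3/2})$ iterations. The count covers all values of the barrier parameter, and the starting point may be infeasible (Theorem 2).
3. Near a nonsingular solution with Lipschitz Hessians, unit steps are taken and convergence is superlinear (Theorem 3). This part is standard.

Curvature conditions run through the line search literature. They are hypotheses in [1, 23] and are enforced by inertia correction in [22]. Chiang and Zavala [8] avoid the inertia, but add a multiple of the identity until a curvature test holds. El-Bakry et al. [10] keep the exact Hessian and assume that the Newton matrix stays nonsingular; Byrd et al. [5] show how Newton iterations fail otherwise. Trust region methods such as [3] need no curvature condition, but replace the Newton system by a ball-constrained subproblem. Outcomes of the kind in Theorem 1 are known for methods that modify the Hessian, for example [7]. Our contribution there is to reach them from Newton systems of arbitrary signature.

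As for complexity, Hinder and Ye [16] find approximate Fritz John points with $O(\epsilon^{-7/4})$ trust region subproblems, using no constraint qualification. For problems that include (NLPIP), He et al. [15] find approximate second-order points in $\tilde O(\epsilon^{-7/2})$ iterations under the linear independence condition used here. The exponent $3/2$ is optimal, dimension-free, for unconstrained problems [6]. It was obtained for linear constraints with trust region subproblems [14], and for equality constraints with cubic subproblems [9]. The preprint [24] analyses a second-order interior method at a fixed barrier parameter. Birgin and Martínez [2] attain $3/2$ with one factorization per iteration when there are no constraints. We know of no published bound of this order on the number of linear systems needed for (NLPIP).

**Remark 1.1 (Notation).** $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $e$ is the vector of ones and $\mathrm i=\sqrt{-1}$. The matrix $\nabla h$ is $n\times m$. Norms are Euclidean, also for complex vectors. Outer iterates carry the superscript $(l)$ and inner iterates carry none. Functions without an argument are evaluated at the current $x$.

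Section 2 sets up the Newton system and the assumptions. Sections 3–7 describe the algorithm. Section 8 proves global convergence and the iteration bound, and Section 9 treats local convergence.

## 2 Primal-dual framework

For a barrier parameter $\rho\ge0$ let

$$F(w;\rho)=\begin{pmatrix}\nabla f(x)-\nabla h(x)y-z\\ h(x)\\ XZe-\rho e\end{pmatrix}.$$

KKT points are the solutions of $F(w;0)=0$ with $x,z\ge0$. Let $B$ be the Hessian of the Lagrangian or a real symmetric approximation to it. The Newton system is

$$\begin{pmatrix}B&-\nabla h&-I\\ \nabla h^T&0&0\\ Z&0&X\end{pmatrix}\delta w=-F(w;\rho). \tag{1}$$

We use the scaled quantities

$$A=X\nabla h,\qquad g=X\nabla f-\rho e,\qquad W=XBX,\qquad \kappa(x)=\min_{\|v\|=1}\|Av\|.$$

If $\kappa(x)>0$, put

$$A^\dagger=(A^TA)^{-1}A^T,\qquad P=I-AA^\dagger,\qquad p=-(A^\dagger)^Th,\qquad \bar g=P(g+Wp).$$

Thus $P$ is the orthogonal projector onto $T=\ker A^T$. Let $H$ be the restriction of $PW$ to $T$. It is symmetric.

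Inner iterations form (1) at the dual point

$$y=A^\dagger g,\qquad z=\zeta X^{-1}e, \tag{2}$$

where the real or complex scalar $\zeta$ is specified in Section 5. Write $\Delta=X^{-1}\delta x$. Then (1) is equivalent to

$$(W+\zeta I)\Delta-A(y+\delta y)=-g,\qquad A^T\Delta=-h,\qquad X(z+\delta z)=\rho e-\zeta\Delta. \tag{3}$$

Projecting the first equation gives the orthogonal decomposition

$$\Delta=p+U,\qquad (H+\zeta I)U=-\bar g, \tag{4}$$

with $U$ in $T$ or in its complexification. The matrix in (1) is nonsingular exactly when $H+\zeta I$ is.

We call the $x$-parts of the inner and outer iterates the *primal points*. The standing assumptions are these.

**(H1)** $f$ and $h$ are of class $C^2$.

**(H2)** The primal points are bounded.

**(H3)** The matrices $B$ are bounded during each inner loop.

For exact Hessians, (H3) follows from (H1), (H2) and Step 1 of Algorithm 2 below. The iteration bound also uses the following.

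**(H4)** The second derivatives of $f$ and $h$ are locally Lipschitz, and $B$ is the exact Hessian of the Lagrangian at $(x,y)$, with $y$ from (2).

Two constraint qualifications at a point $x\ge0$ will appear.

- **LICQ:** the columns of $\nabla h(x)$ and the unit vectors $e_j$ with $x_j=0$ are linearly independent. This is equivalent to $\kappa(x)>0$.
- **MFCQ:** the system $\nabla h(x)y+z=0$, $z\ge0$, $x^Tz=0$ has only the zero solution.

## 3 Algorithm formulation

Outer iteration $l$ produces a barrier parameter $\rho^{(l)}$ and a point $w^{(l)}$.

**Algorithm 1 (outer iterations).**

1. Choose $x^{\rm in}>0$, $\rho^{(0)}\in(0,n^{-1/2}]$, $\theta,\eta\in(0,1)$, $c_1\in(0,\frac12)$, $q\in[\frac12,1]$, and one of the two strategies of Section 5.
2. Set $w^{(0)}:=\mathrm{Inner}(x^{\rm in},\rho^{(0)})$.
3. For $l=0,1,\dots$ compute $\rho^{(l+1)}$ and $w^{(l+1)}$ as in Section 6.

**Algorithm 2 ($\mathrm{Inner}(x,\rho)$).** Set $\sigma:=1$ and $\lambda:=\rho^q$, and repeat the following steps.

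1. If $\kappa(x)<\rho$, finish the loop with $\Phi_2$ as described in Section 4.
2. Compute $y$ from (2), choose $B$, and set $\sigma:=\max\{\sigma,\|y\|+1\}$.
3. Choose $\zeta$ as in Section 5 and solve (1).
4. Let $w^+=\operatorname{Re}(w+\delta w)$. If $w^+$ passes test (9) of Section 7, return $w^+$.
5. Update $x$ by the line search of Section 5.3.

Apart from (1), an iteration needs only a factorization of $A$, which does not involve the Hessian. It supplies $\kappa(x)$ and all products with $A^\dagger$.

## 4 Merit functions and penalty parameter

Following the pattern of [21], we use an exact penalty function, a quadratic penalty function and the KKT residual:

$$\begin{aligned}
\Phi_1(x)&=f(x)-\rho\textstyle\sum_j\log x_j+\sigma\|h(x)\|,\\
\Phi_2(x)&=f(x)-\rho\textstyle\sum_j\log x_j+\|h(x)\|^2/(2\rho),\\
\Phi_3(w)&=\|F(w;\rho)\|.
\end{aligned}$$

The unit step is judged by $\Phi_3$ in Step 4. If it is rejected, Step 5 decreases $\Phi_1$.

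The function $\Phi_2$, due to Fiacco and McCormick [11], takes over when $A$ is close to rank deficient. In that case Steps 2–5 are repeated, from the current $x$, for the problem

$$\text{minimize } f(x)+\|h(x)\|^2/(2\rho)\quad\text{subject to}\quad x\ge0. \tag{5}$$

Problem (5) has no equality constraints. So $A$, $y$, $p$ and the term $\sigma\|h\|$ are absent, $P=I$, and $B$ stands for the Hessian of the objective of (5) or an approximation to it. The line search function is then $\Phi_2$. When a pair $(x,z)$ passes the test for (5), the loop returns it together with $y=-h(x)/\rho$.

## 5 Line search procedure

Reversing an uphill Newton direction does not by itself give convergence. In Powell's example $x_1^4+x_1x_2+(1+x_2)^2$ (see [12]), the origin is not stationary, yet it minimizes the function on the whole Newton line. Each strategy below prevents this through the choice of $\zeta$.

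Each strategy produces a real vector $u\in T$. Its sign is always chosen so that

$$g^Tu\le0.$$

### 5.1 The real strategy

Call $\zeta\in[\lambda,2\lambda]$ *admissible* if (1) is nonsingular and

$$\lambda\|U\|^2\le16n\,|\bar g^TU|. \tag{6}$$

With $x$ and $B$ fixed, draw $\zeta$ uniformly from $[\lambda,2\lambda]$ until it is admissible. Alternatively, scan the values $\lambda(1+j/(2n))$ for $j=0,\dots,2n$. Set $u=\pm U$ and $\chi=16n$.

Test (6) accepts negative curvature as readily as positive curvature. For $q=1$ we have $x_jz_j\in[\rho,2\rho]$. Then (1) is the ordinary Newton system at a dual point inside the box used in [21].

### 5.2 The complex strategy

Take $\zeta=\rho+\mathrm i\lambda$. Since $H$ has real eigenvalues, (1) is nonsingular. Write $U=a+\mathrm ib$ and set

$$u=\pm\|U\|\,b/\|b\|,\qquad \chi=1,$$

with $u=0$ if $U=0$.

The real part $a$ is a Levenberg–Marquardt step for the reduced system. Such steps were combined with a penalty line search in [17]. The imaginary part $b$ is a multiple of the residual of that step. Least-squares residuals also serve as search directions in the MINRES approach of [18].

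### 5.3 Step acceptance

Let

$$d=p+u,\qquad \phi=|g^Tu|+\|h\|.$$

The search follows the arc

$$s(\alpha)=\alpha d-(A^\dagger)^T\big[h(x+\alpha Xd)-(1-\alpha)h(x)\big]. \tag{7}$$

The last term is a second-order correction [12]. It is absent for problem (5), as is the term $\|h\|$ in $\phi$.

Starting from $\alpha=\min\{1,1/(2\|d\|)\}$, halve $\alpha$ until $x+Xs(\alpha)>0$ and

$$\Phi_1(x+Xs(\alpha))-\Phi_1(x)\le-c_1\alpha\phi. \tag{8}$$

Then replace $x$ by $x+Xs(\alpha)$.

## 6 Barrier parameter

Let $w=w^{(l)}$ and $\rho=\rho^{(l)}$. As in [4, 13], we first try the extrapolation

$$\rho'=\min\{\theta\rho,\rho^{3/2}\},\qquad w'=w-F'(w)^{-1}F(w;\rho'),$$

where $F'$ is the exact Jacobian of $F$ with respect to $w$.

If $w'$ exists and passes (9) for $\rho'$, set $(w^{(l+1)},\rho^{(l+1)})=(w',\rho')$. Otherwise set $\rho^{(l+1)}=\theta\rho$ and $w^{(l+1)}=\mathrm{Inner}(x^{(l)},\theta\rho)$.

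## 7 Convergence criteria

The test for a given barrier parameter is

$$x>0,\qquad z>0,\qquad \|F(w;\rho)\|\le\eta\rho. \tag{9}$$

We call $w$ an *$\epsilon$-KKT point* if

$$x,z>0,\qquad \|\nabla_x\mathcal L(w)\|\le\epsilon,\qquad \|h(x)\|\le\epsilon,\qquad \max_jx_jz_j\le\epsilon.$$

The residuals are not scaled by the multipliers. A point that passes (9) with $\rho\le\epsilon/2$ is an $\epsilon$-KKT point.

## 8 Global convergence

Sections 8.1 and 8.2 concern an inner loop while it uses $\Phi_1$. Let $R\ge1$, $\kappa_0>0$ and $\beta$ be such that

$$\|x\|_\infty\le R,\qquad \kappa(x)\ge\kappa_0,\qquad \|B\|\le\beta$$

at its iterations. Put $\nu=1$ if (H4) holds, and $\nu=0$ otherwise.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on $R,\kappa_0,\beta,\theta,\eta,c_1$ and on bounds for $f$, $h$ and their first two derivatives on $[0,2R]^n$. If $\nu=1$, they also depend on the Lipschitz constants of the Hessians there. They do not depend on $\rho$, and depend on $n$ only through these quantities.

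Since $\rho\sqrt n\le1$ and $\|A^\dagger\|\le1/\kappa_0$, we have

$$\|g\|,\ \|y\|,\ \sigma,\ \|W\|\le C,\qquad \|p\|\le C\|h\|,\qquad \rho\le\lambda\le\sqrt\rho\le1,\qquad |\zeta|\le2\lambda. \tag{10}$$

Also $x+Xs\in(0,2R]^n$ whenever $\|s\|\le\frac12$. The lemmas include the case of no equality constraints, so they apply to (5) as well.

### 8.1 Properties of the search direction

The first lemma is an elementary estimate of the Boole–Loomis type [19]. Scanning a finite list of shifts to make a Hessian invertible appears in [20]. Here the scan also controls the slope of the direction.

**Lemma 1.** *In the real strategy, each draw is admissible with probability at least $\frac12$. At least one of the $2n+1$ scanned values is admissible.*

*Proof.* If $\bar g=0$, every $\zeta$ for which $H+\zeta I$ is nonsingular gives $U=0$. At most $n$ values are then excluded.

Let $\bar g\ne0$. The spectral decomposition of $H$ gives

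$$\psi(\zeta):=\bar g^T(H+\zeta I)^{-1}\bar g=\sum_{j=1}^r\frac{\gamma_j}{\zeta-\pi_j},$$

with $\gamma_j>0$, $\pi_1<\dots<\pi_r$ and $r\le n$. By (4),

$$\bar g^TU=-\psi(\zeta),\qquad \|U\|^2=-\psi'(\zeta).$$

The function $\psi$ has a zero $\xi_j$ in each interval $(\pi_j,\pi_{j+1})$. Its numerator has degree $r-1$, so these are all its zeros. Hence

$$\frac{\psi'(\zeta)}{\psi(\zeta)}=\sum_{j=1}^{r-1}\frac1{\zeta-\xi_j}-\sum_{j=1}^r\frac1{\zeta-\pi_j}.$$

Order the zeros and poles to the left of $\zeta$ by their distance from $\zeta$. Their terms alternate in sign and decrease in modulus, so their sum is bounded in modulus by the first term. The same holds to the right of $\zeta$.

Let $S$ consist of the $\xi_j$ and the eigenvalues of $-H$. It has at most $2n-1$ elements, and

$$|\psi'(\zeta)/\psi(\zeta)|\le2/\operatorname{dist}(\zeta,S).$$

Thus $\zeta\in[\lambda,2\lambda]$ is admissible whenever $\operatorname{dist}(\zeta,S)\ge\lambda/(8n)$. The other values lie in at most $2n-1$ intervals of length $\lambda/(4n)$. These have total length less than $\lambda/2$, and each contains at most one scanned value. □

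With random draws, Step 3 therefore ends with probability one, after at most two draws on average. We disregard the null event on which it does not end. Everything below holds for every choice of admissible values.

**Lemma 2.** *In both strategies $u$ is well defined, $\|d\|=\|\Delta\|$, and*

$$\max\Big\{\frac\lambda\chi\|u\|^2,\ u^T(W+\rho I)u\Big\}\le|\bar g^Tu|\le|g^Tu|+C\|h\|\|d\|. \tag{11}$$

*Proof.* The last inequality follows from $\bar g^Tu=g^Tu+p^TWu$ and (10).

In the real strategy, the bound on $\|u\|^2$ is (6). Since $\zeta\ge\rho$, equation (4) gives

$$u^T(W+\rho I)u\le U^T(H+\zeta I)U=-\bar g^TU\le|\bar g^Tu|.$$

In the complex strategy put $G=H+\rho I$. The real and imaginary parts of (4) are

$$Ga-\lambda b=-\bar g,\qquad Gb+\lambda a=0.$$

If $b=0$, then $U=0$ and (11) is trivial. Otherwise these equations give

$$\bar g^Tb=\lambda\|b\|^2-a^TGb=\lambda\|U\|^2,\qquad b^TGb=-\lambda a^Tb\le\lambda\|U\|\|b\|.$$

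Consequently

$$|\bar g^Tu|=\frac{\lambda\|U\|^3}{\|b\|}\ge\lambda\|u\|^2,\qquad u^TGu\le\frac{\lambda\|U\|^3}{\|b\|}=|\bar g^Tu|.$$

In both strategies $\|u\|=\|U\|$ and $p\perp T$. Therefore $\|d\|=\|\Delta\|$. □

### 8.2 Properties of the merit functions

We show that a short Newton step is accepted by $\Phi_3$, and that a long one yields a decrease of $\Phi_1$. For $\nu=1$ the dividing length is of order $\sqrt\rho$, the scaled radius used in [14].

**Lemma 3.** *There is $c>0$ such that $w^+$ passes (9) whenever $\|\Delta\|\le c\rho^{1/(1+\nu)}$.*

*Proof.* Let $\|\Delta\|\le\frac12$, so that $x^+>0$. Multiplying the first equation of (3) by $A^\dagger$ gives $\delta y=A^\dagger(W+\zeta I)\Delta$. Hence $\|y^+-y\|\le C\|\Delta\|$.

The real part of the first row of (1) is

$$z^+=\nabla f-\nabla h\,y^++B(x^+-x).$$

Put $L=f-y^Th$, with $y$ fixed. Then

$$\nabla_x\mathcal L(w^+)=\big[\nabla L(x^+)-\nabla L(x)-B(x^+-x)\big]-\big[\nabla h(x^+)-\nabla h(x)\big](y^+-y).$$

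The norm of this vector is at most $C\|\Delta\|^{1+\nu}$.

The real part of the second row is $\nabla h^T(x^+-x)=-h$. So $\|h(x^+)\|\le C\|\Delta\|^2$.

By (3),

$$x_j^+z_j^+=(1+\operatorname{Re}\Delta_j)\big(\rho-\operatorname{Re}(\zeta\Delta_j)\big),$$

and (10) gives $|x_j^+z_j^+-\rho|\le4\lambda|\Delta_j|$.

Altogether,

$$\|F(w^+;\rho)\|\le C\|\Delta\|^{1+\nu}+4\sqrt\rho\,\|\Delta\|.$$

Since $\rho^{1/(1+\nu)}\le\sqrt\rho$, this is at most $\eta\rho$ when $c$ is small. Then $x_j^+z_j^+\ge(1-\eta)\rho>0$, and so $z^+>0$. □

**Lemma 4.** *There is a constant $\ell_0>0$ with the following property. If $\alpha\in(0,1]$ and $\ell:=\alpha\|d\|\le\ell_0$, then $x+Xs(\alpha)>0$ and*

$$\Phi_1(x+Xs(\alpha))-\Phi_1(x)\le-\tfrac12\alpha\phi+C\ell^{2+\nu}.$$

*Proof.* Write $s=s(\alpha)$. Since $A^Td=-h$, the bracket in (7) has norm at most $C\ell^2$. Thus $\|s-\alpha d\|\le C\ell^2$, and $\|s\|\le2\ell\le\frac12$ for small $\ell_0$.

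On the segment from $\alpha d$ to $s$, the Jacobian of $v\mapsto h(x+Xv)$ differs from $A^T$ by at most $C\ell$. Moreover, $A^T(s-\alpha d)$ is minus the bracket in (7). Therefore

$$\|h(x+Xs)-(1-\alpha)h\|\le C\ell^3. \tag{12}$$

Define

$$M(v)=f(x+Xv)-y^Th(x+Xv)-\rho\sum_j\log\big(x_j(1+v_j)\big).$$

By (12), (10) and $\sigma\ge\|y\|+1$,

$$\Phi_1(x+Xs)-\Phi_1(x)\le M(s)-M(0)-\alpha\|h\|+C\ell^3. \tag{13}$$

We have $\nabla M(0)=g-Ay=Pg$. We also have $-\log(1+t)\le-t+t^2/2+|t|^3$ for $|t|\le\frac12$. Taylor's theorem now gives

$$M(s)-M(0)\le(Pg)^Ts+\tfrac12s^T(W+\rho I)s+C\ell^{2+\nu}.$$

Both $p$ and $s-\alpha d$ are orthogonal to $T$, so $(Pg)^Ts=\alpha g^Tu=-\alpha|g^Tu|$. By (10) and (11),

$$\begin{aligned}
s^T(W+\rho I)s&\le\alpha^2\big[u^T(W+\rho I)u+C\|h\|\|d\|\big]+C\ell^3\\
&\le\alpha|g^Tu|+C\alpha\ell\|h\|+C\ell^3.
\end{aligned}$$

Substituting in (13), we obtain

$$\Phi_1(x+Xs)-\Phi_1(x)\le-\tfrac12\alpha|g^Tu|-\alpha(1-C\ell)\|h\|+C\ell^{2+\nu}.$$

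It remains to choose $\ell_0$ so that $C\ell_0\le\frac12$. □

**Lemma 5.** *Let $\tau=\rho^{\,q+1/(1+\nu)}/\chi$. Every line search ends after at most $C(1+\log(1/\tau))$ trials, and decreases $\Phi_1$ by at least $c\,\tau^{(2+\nu)/(1+\nu)}$.*

*Proof.* The unit step was rejected, so Lemmas 2 and 3 give

$$\|d\|\ge c\rho^{1/(1+\nu)}. \tag{14}$$

We first bound $\phi/\|d\|$ from below. If $\|p\|\ge\|u\|$, then $\|d\|\le C\|h\|\le C\phi$. Otherwise $\|d\|^2\le2\|u\|^2$, and (11) gives

$$\frac{\lambda}{2\chi}\|d\|^2\le C\phi\max\{1,\|d\|\}.$$

In both cases, by (14),

$$\frac\phi{\|d\|}\ge c\,\frac\lambda\chi\min\{1,\|d\|\}\ge c\tau.$$

Hence $\alpha\phi\ge c\tau\ell$, where $\ell=\alpha\|d\|$.

Since $q+1/(1+\nu)\ge1$, we have $\tau\le\rho\le1$. By Lemma 4 and $c_1<\frac12$, every trial with $\ell\le c\,\tau^{1/(1+\nu)}$ is accepted, provided $c$ is small.

The first trial has $\ell=\min\{\|d\|,\frac12\}$. By (14) and $\tau\le\rho$, this is at least a constant multiple of $\tau^{1/(1+\nu)}$. So halving stops within the stated number of trials, with $\ell\ge c\,\tau^{1/(1+\nu)}$. Inequality (8) then gives the decrease. □

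**Lemma 6.** *An inner loop started at $\tilde x$ performs at most*

$$C\,\tau^{-(2+\nu)/(1+\nu)}\Big(1+\rho\sum_j\log\frac R{\tilde x_j}\Big)$$

*iterations with $\Phi_1$.*

*Proof.* Consider

$$\Phi_1(x)+n\rho\log R=f(x)+\rho\sum_j\log(R/x_j)+\sigma\|h(x)\|.$$

This quantity is at least $-C$ at every iterate. Initially it is at most $C+\rho\sum_j\log(R/\tilde x_j)$. Since $\sigma$ is nondecreasing and bounded, its updates add at most $C$ in total. Lemma 5 applies at every iteration but the last. □

### 8.3 Properties of the switches

**Theorem 1 (Global convergence).** *Assume (H1)–(H3). The following hold for either strategy and any $q\in[\frac12,1]$, with probability one if draws are random.*

1. *Every inner loop is finite.*
2. *Every accumulation point $x^*$ of $\{x^{(l)}\}$ is a stationary point of $\min\{\|h(x)\|^2:x\ge0\}$.*
3. *If such an $x^*$ is feasible and satisfies MFCQ, it is a KKT point of (NLPIP).*
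4. *Suppose that LICQ holds at every accumulation point of the primal points. Then $\Phi_2$ is used in only finitely many outer iterations, and $\sigma$ is bounded over the whole run. The sequence $\{w^{(l)}\}$ is bounded, and all its accumulation points are KKT points.*

*Proof.* 1. While $\Phi_1$ is in use, Step 1 guarantees $\kappa(x)\ge\rho$. Lemma 6 with $\kappa_0=\rho$ shows that this phase is finite. If the loop switches to $\Phi_2$, apply Lemma 6 with $\nu=0$ to (5), whose objective is a fixed $C^2$ function.

2. We have $\rho^{(l)}\to0$. However it was produced, each outer point has $x^{(l)},z^{(l)}>0$ and satisfies

$$\|\nabla_x\mathcal L(w^{(l)})\|\le\eta\rho^{(l)},\qquad \|X^{(l)}z^{(l)}-\rho^{(l)}e\|\le\eta\rho^{(l)}. \tag{15}$$

It also satisfies one of

$$\|h(x^{(l)})\|\le\eta\rho^{(l)},\qquad h(x^{(l)})=-\rho^{(l)}y^{(l)}. \tag{16}$$

Take a subsequence converging to $x^*$ on which the same alternative holds. In the first case $h(x^*)=0$.

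In the second case, multiply the first inequality of (15) by $\rho^{(l)}$. This shows that

$$\rho^{(l)}z^{(l)}\to v:=\nabla h(x^*)h(x^*),$$

so $v\ge0$. The second inequality of (15) gives $x_j^*v_j=0$ for all $j$. These are the stationarity conditions.

3. Suppose that $(y^{(l)},z^{(l)})$ is unbounded along a subsequence with $x^{(l)}\to x^*$. Divide (15) by its norm and pass to a limit. This yields a nonzero $(y,z)$ with $\nabla h(x^*)y+z=0$, $z\ge0$ and $z^Tx^*=0$, contrary to MFCQ. So the multipliers have an accumulation point. By (15) and feasibility, it satisfies the KKT conditions with $x^*$.

4. The function $\kappa$ is continuous, and is positive on the compact set of accumulation points. So there are $\kappa_0$ and $l_0$ such that

$$\kappa(x)\ge\kappa_0\ge\rho^{(l_0)}\quad\text{at all primal points of the outer iterations } l\ge l_0. \tag{17}$$

From then on Step 1 never switches, every $w^{(l)}$ passes (9), and $\sigma\le1+C/\kappa_0$. Only finitely many iterations come earlier, so $\sigma$ is bounded over the run.

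For $w=w^{(l)}$ with $l\ge l_0$ we have

$$X\nabla h\,y=X\nabla f-Xz-X\nabla_x\mathcal L(w),\qquad \|Xz\|\le(\sqrt n+\eta)\rho^{(l)}\le2.$$

Together with (15) and (17), this gives

$$\|y^{(l)}\|+\|z^{(l)}\|\le C. \tag{18}$$

Passing to the limit in (9) completes the proof. □

In the next theorem, an *iteration* is an inner iteration or an attempted extrapolation.

**Theorem 2 (Iteration bound).** *Assume (H1), (H2) and (H4). Let $q=\frac12$ and $\epsilon\in(0,1]$, and let $R\ge1$ bound the components of the primal points.*

1. *Let $\rho^{(0)}=\epsilon/2\le n^{-1/2}$, and suppose that $\kappa(x)\ge\kappa_0\ge\epsilon/2$ during the first inner loop. Then this loop returns an $\epsilon$-KKT point within*
$$C\chi^{3/2}\epsilon^{-3/2}\Big(1+\epsilon\sum_j\log\frac{R}{x^{\rm in}_j}\Big)$$
*iterations.*
2. *For any allowed $\rho^{(0)}$, suppose that (17) holds. This is so for some $l_0$ independent of $\epsilon$ if LICQ holds at all accumulation points of the primal points. Then an $\epsilon$-KKT point is reached within*
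$$C\chi^{3/2}\big(\epsilon^{-3/2}+n\,\epsilon^{-1/2}\log(2/\epsilon)\big)$$
*iterations after outer iteration $l_0$.*

*For the complex strategy $\chi=1$, and each iteration solves one Newton system. For the real strategy $\chi=16n$, and each iteration solves at most two on average, or at most $2n+1$ by scanning.*

*Proof.* The lower bound on $\kappa(x)$ bounds $y$ in (2). Hence the exact Hessians are bounded independently of $\rho$. We have $\nu=1$ and $\tau=\rho/\chi$. Part 1 is now Lemma 6.

For part 2, outer iteration $l>l_0$ is needed only if $\rho^{(l-1)}>\epsilon/2$. There are at most $C\log(2/\epsilon)$ such indices, and each accounts for one extrapolation.

If an inner loop is run at index $l$, it has $\rho=\theta\rho^{(l-1)}>\theta\epsilon/2$ and starts at $x^{(l-1)}$. By (15) and (18), $x_j^{(l-1)}\ge c\rho$. Lemma 6 bounds its length by

$$C\chi^{3/2}\big(\rho^{-3/2}+n\rho^{-1/2}\log(2/\epsilon)\big).$$

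Successive values of $\rho$ have ratio at most $\theta$. Summing the two geometric series gives the bound. The counts of Newton systems follow from Section 5.2 and Lemma 1. □

## 9 Local convergence

The switches do not interfere with fast local convergence. The argument is that of Byrd et al. [4] and Gould et al. [13], and we include it for completeness. Its nonsingularity hypothesis holds under LICQ, strict complementarity and second-order sufficiency [10].

**Theorem 3 (Unit steps).** *Assume (H1)–(H3). Let $w^*$ be an accumulation point of $\{w^{(l)}\}$ at which $F'$ is nonsingular, and let the second derivatives be Lipschitz near $x^*$. Then the extrapolation is accepted for all large $l$, and $w^{(l)}\to w^*$ with Q-order at least $3/2$.*

*Proof.* In this proof the constants may depend on $w^*$ and $n$. By (15) and (16), an outer point $w$ near $w^*$ with parameter $\rho$ satisfies

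$$(1-\eta)\rho\le\|F(w;0)\|\le C\rho.$$

Hence $F(w^*;0)=0$. By nonsingularity, there is a ball around $w^*$ in which $F'(w)^{-1}$ is bounded and outer points satisfy

$$c\rho\le\|w-w^*\|\le C\rho.$$

Take such a point with $\rho$ small. Then $\rho'=\rho^{3/2}$ and $\|w'-w\|\le C\rho$, so $w'$ lies in the ball. By Taylor's theorem,

$$\|F(w';\rho')\|\le C\rho^2\le\eta\rho'.$$

In particular $x_j'z_j'>0$ for all $j$. Since $F'(w^*)$ has no zero row, one of $x_j^*$ and $z_j^*$ is positive. The corresponding component of $w'$ is then positive, and therefore so is the other.

Thus $w'$ is accepted, and the argument repeats from $w'$. Finally,

$$\|w'-w^*\|\le C\rho^{3/2}\le C\|w-w^*\|^{3/2}.\qquad\square$$

## 10 Conclusions

For $C^2$ problems with bounded primal iterates and bounded Hessians, a line search PDIP method can converge globally without any positive curvature. It is enough to choose the dual point of the Newton system suitably and to switch how the step is used. With exact Lipschitz Hessians and linear independence, the method needs $O(\epsilon^{-3/2})$ Newton systems.

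The guarantees are of first order, so the limit may be a saddle point or a maximizer. We prove no rate when linear independence fails, where the bound of [16] still applies in its own setting. We also claim no lower bound for (NLPIP). The algorithm has not been tested numerically.
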